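# Multi-Valued Verification of Strategic Ability over Arbitrary Finite Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamroga, Konikowska, Kurpiewski and Penczek reduced model checking of the multi-valued strategic logic mv-ATL$^*_\to$ to two-valued model checking. Their reduction needs a distributive lattice, depends on the model when implications occur, and has an overhead linear in the number of truth values. We give a model-independent translation of the whole language for every finite lattice $L$ and every type of strategy. Its size is polynomial when equal subformulas are shared.

We then study the cost of truth values under perfect information and perfect recall, with $L$ as part of the input. The fragment mv-ATL$_\to$ remains P-complete. A formula $\varphi$ of the full logic can be checked in a model $M$ in time $2^{|L|^{O(|\varphi|)}}|M|^{O(1)}$. The exponent $O(|\varphi|)$ is optimal, and the problem is EXPTIME-complete for one fixed formula. For distributive lattices, we lower the number of two-valued games per strategic operator from linear in $|L|$ to at most $\lceil\log_2|L|\rceil^2$.

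## 1. Introduction

The logic ATL$^*$ [2] describes what groups of agents can bring about. The formula $\langle\!\langle A\rangle\!\rangle\gamma$ holds if coalition $A$ can guarantee the temporal property $\gamma$. Jamroga et al. [15] introduced a variant, mv-ATL$^*_\to$, whose formulas take values in a finite lattice and can be compared by a two-valued implication. Their main theorem reduces its model checking problem to the classical one, provided that the lattice is distributive. In this paper we remove that assumption and determine what its removal costs.

### 1.1. Why go beyond distributivity?

Suppose that a report of pollution counts as confirmed once two different sensors have made it. Any two reports then have the same join, so with three sensors the lattice of answers is no longer distributive. Lattices of partitions and of subspaces also fail distributivity in general. The semantics of [15] makes sense over all such finite domains, but its algorithms do not apply to them.

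### 1.2. Technical contribution and outline

The results are as follows. Items 2–4 assume perfect information and perfect recall.

1. For every finite lattice and every type of strategy, we translate mv-ATL$^*_\to$ to ATL$^*$ independently of the model. With shared subformulas, the translation has size $O(|\varphi||L|^2)$ (Theorem 4.2).
2. Model checking mv-ATL$_\to$ over arbitrary finite lattices is P-complete (Theorem 5.1).
3. For mv-ATL$^*_\to$ over arbitrary finite lattices:
   - there is an algorithm with running time $2^{|L|^{O(|\varphi|)}}|M|^{O(1)}$ (Theorem 6.3);
   - one fixed formula has an EXPTIME-complete model checking problem (Theorem 6.4);
   - for every $k\ge2$, some formula of length $O(k)$ cannot be checked in time $2^{O(|L|^{k-1})}|M|^{O(1)}$ (Theorem 6.4).
4. For distributive lattices, $\lceil\log_2|L|\rceil^2$ classical games per strategic operator suffice (Theorem 7.1). The reduction in [15] uses up to $|L|-1$.

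Item 3 is the main technical result. Its upper bound does not follow from item 1, since running the classical algorithm on the translation gives a bound doubly exponential in $|L|$.

Sections 2 and 3 recall lattices and the logic. Sections 4–7 prove the four items in order, and Section 8 concludes.

### 1.3. Related work

Reductions to two-valued model checking were developed for temporal logics in [4, 16] and for strategic logics in [15]. Automata and games over lattices were studied by Kupferman and Lustig [17]. Logics with values in $[0,1]$ are treated in [1, 3], and the idea of writing one Boolean formula for each condition on the value appears in [1].

Two lines of work without distributivity come closest to ours. Droste and Vogler [10] proved that the classical correspondences between automata and logics on words hold over arbitrary bounded lattices. Thus the regularity of our path conditions is known, and our concern is the size of the resulting formulas and automata. Ding et al. [9] give a game semantics for a non-distributive $\mu$-calculus, based on polarities. Our Lemma 4.1 is the standard description of joins in that setting. Neither work addresses the complexity of verifying strategic ability.

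Several tools are borrowed.

- Lemma 6.1 is a quantitative version of determinisation through Green's relations (see Colcombet [7]), expressed in a parameter studied by Jecker [14].
- Lemma 6.2 uses the classical wreath product. The contribution lies in its two bounds.
- The lower bound uses the familiar claim-and-challenge simulation of alternating machines.
- Section 7 uses simultaneous binary search, a standard device for quantitative games. A single value in a distributive lattice can be found with $O(\log|L|)$ adaptive threshold queries, by Linial and Saks [18]. Nested formulas, however, require the values at all states.

## 2. Domains of truth values

Throughout, $L$ is a finite lattice with at least two elements, given by its order table. We write $\sqcap,\sqcup,\bot,\top$ for its operations and bounds, and ${\downarrow}x=\{y: y\le x\}$.

Let $\mathcal J$ be the set of join-irreducible elements, which excludes $\bot$. Let $\mathcal M$ be the set of meet-irreducible elements, which excludes $\top$. Every element is the join of the members of $\mathcal J$ below it and the meet of the members of $\mathcal M$ above it. Hence

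$$x\le y\iff \forall j\in\mathcal J\,(j\le x\Rightarrow j\le y)\iff\forall m\in\mathcal M\,(y\le m\Rightarrow x\le m).\tag{1}$$

If $L$ is distributive, every $j\in\mathcal J$ is *join-prime*: $j\le\bigsqcup X$ implies $j\le x$ for some $x\in X$.

**Example 2.1 (Confirmed reports).** The *flat lattice* $\mathbf M_n$ consists of $\bot$, $\top$ and $n$ pairwise incomparable atoms. Read the atom $a_i$ as "reported by sensor $i$ only" and $\top$ as "confirmed". For $n\ge3$ this lattice is not distributive.

## 3. How to grade strategic abilities

### 3.1. Syntax

State and path formulas of mv-ATL$^*_\to$ are given by

$$\varphi::=c\mid p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid\langle\!\langle A\rangle\!\rangle\gamma\mid[\![A]\!]\gamma,$$

$$\gamma::=\varphi\mid\gamma\wedge\gamma\mid\gamma\vee\gamma\mid \mathsf X\gamma\mid\gamma\,\mathsf U\,\gamma\mid\gamma\,\mathsf W\,\gamma,$$

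where $c$ names an element of $L$. We put $\mathsf F\gamma=\top\,\mathsf U\,\gamma$ and $\mathsf G\gamma=\gamma\,\mathsf W\,\bot$. In the fragment mv-ATL$_\to$, every strategic operator is followed by a single temporal operator applied to state formulas.

### 3.2. Models and semantics

A model $M$ has finitely many agents, states and actions. In each state, every agent chooses one of its available actions, and these choices determine the next state. A valuation assigns $V(p,q)\in L$ to each proposition $p$ and state $q$. The size $|M|$ includes the transition table.

A perfect recall (IR) strategy chooses actions according to the sequence of states seen so far. A memoryless (Ir) strategy uses only the current state. Their imperfect information variants, iR and ir, must make equal choices in indistinguishable situations. For a fixed type of strategy, $out(q,s_A)$ is the set of paths from $q$ consistent with the strategy $s_A$ of coalition $A$.

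Constants and propositions have their given values, and $\wedge,\vee$ are interpreted as $\sqcap,\sqcup$. The value of $\varphi_1\to\varphi_2$ is $\top$ if $[\varphi_1]_q\le[\varphi_2]_q$, and $\bot$ otherwise. On a path, a state formula is evaluated at the first state. Writing $\lambda^i$ for the suffix of $\lambda$ from position $i$, the remaining clauses are

$$[\mathsf X\gamma]_\lambda=[\gamma]_{\lambda^1},\qquad [\gamma_1\mathsf U\gamma_2]_\lambda=\bigsqcup_{i\ge0}\Big([\gamma_2]_{\lambda^i}\sqcap\mathop{\large\sqcap}_{h<i}[\gamma_1]_{\lambda^h}\Big),$$

$$[\gamma_1\mathsf W\gamma_2]_\lambda=[\gamma_1\mathsf U\gamma_2]_\lambda\sqcup\mathop{\large\sqcap}_{i\ge0}[\gamma_1]_{\lambda^i},$$

$$[\langle\!\langle A\rangle\!\rangle\gamma]_q=\bigsqcup_{s_A}\ \mathop{\large\sqcap}_{\lambda\in out(q,s_A)}[\gamma]_\lambda,\qquad \big[[\![A]\!]\gamma\big]_q=\mathop{\large\sqcap}_{s_A}\ \bigsqcup_{\lambda\in out(q,s_A)}[\gamma]_\lambda.$$

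(In [15], the value of $\gamma_2$ is printed inside the meet over $h<i$, which is empty for $i=0$. We use the intended reading.)

Model checking is the task of computing $[\varphi]_q$. Completeness statements refer to deciding whether $[\varphi]_q\ge\ell$ for a given $\ell$.

Say that $A$ *enforces* $Z\subseteq L$ from $q$ if it has a strategy all of whose outcomes satisfy $[\gamma]_\lambda\in Z$. A strategy enforces $\{x:x\ge\ell\}$ exactly when $\ell$ is below the meet of its outcome values, and dually for ${\downarrow}\ell$. Therefore

$$[\langle\!\langle A\rangle\!\rangle\gamma]_q=\bigsqcup\{\ell: A\text{ enforces }\{x:x\ge\ell\}\},\qquad \big[[\![A]\!]\gamma\big]_q=\mathop{\large\sqcap}\{\ell:A\text{ enforces }{\downarrow}\ell\}.\tag{2}$$

### 3.3. Games

A deterministic parity automaton (DPA) has priorities on its transitions. It accepts a word if the largest priority occurring infinitely often is even.

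Let a DPA with initial state $d_0$ read labels of the states of $M$. The *product game* has positions $(q,d)$. In each step, $A$ chooses its actions, the other agents respond, and the automaton reads the label of $q$. We use two standard facts.

- Coalition $A$ wins from $(q,d_0)$ iff it has an IR strategy all of whose outcomes from $q$ are accepted (cf. [2]).
- Parity games are positionally determined [11]. A game of size $n$ with $c$ priorities can be solved in time $n^{O(1)}+2^{O(c^2)}$ [5].

## 4. From multi-valued to classical model checking without distributivity

Testing whether $j$ lies below a meet is easy in any lattice, since it must lie below every argument. For joins we use the following test.

**Lemma 4.1.** Let $j\in\mathcal J$ and $X\subseteq L$. Then $j\le\bigsqcup X$ iff, for every $m\in\mathcal M$ with $j\not\le m$, some $k\in\mathcal J$ with $k\not\le m$ lies below an element of $X$.

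*Proof.* By (1), $j\le\bigsqcup X$ iff $\bigsqcup X\not\le m$ for every $m\in\mathcal M$ with $j\not\le m$. Now $\bigsqcup X\not\le m$ iff $x\not\le m$ for some $x\in X$. By (1) again, $x\not\le m$ iff some $k\in\mathcal J$ satisfies $k\le x$ and $k\not\le m$. ∎

For a family $(\psi_k)_{k\in\mathcal J}$ of classical formulas, put

$$\mathrm{Cl}_j(\psi_k)=\bigwedge_{m\in\mathcal M,\ j\not\le m}\ \ \bigvee_{k\in\mathcal J,\ k\not\le m}\psi_k.$$

For each $j\in\mathcal J$ we define a translation into ATL$^*$, in which $[\![A]\!]$ abbreviates $\neg\langle\!\langle A\rangle\!\rangle\neg$. The translation $p^j$ of a proposition is a fresh proposition. The translation $c^j$ of a constant is *true* if $j\le c$, and *false* otherwise. The other clauses are

$$\begin{aligned}
(\gamma_1\wedge\gamma_2)^j&=\gamma_1^j\wedge\gamma_2^j, & (\gamma_1\vee\gamma_2)^j&=\mathrm{Cl}_j(\gamma_1^k\vee\gamma_2^k),\\
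(\mathsf X\gamma)^j&=\mathsf X\gamma^j, & (\varphi_1\to\varphi_2)^j&=\textstyle\bigwedge_{k\in\mathcal J}(\neg\varphi_1^k\vee\varphi_2^k),\\
(\gamma_1\mathsf U\gamma_2)^j&=\mathrm{Cl}_j(\gamma_1^k\,\mathsf U\,\gamma_2^k), & (\gamma_1\mathsf W\gamma_2)^j&=\mathrm{Cl}_j(\gamma_1^k\,\mathsf W\,\gamma_2^k),\\
(\langle\!\langle A\rangle\!\rangle\gamma)^j&=\mathrm{Cl}_j(\langle\!\langle A\rangle\!\rangle\gamma^k), & ([\![A]\!]\gamma)^j&=\textstyle\bigwedge_{m:\,j\not\le m}[\![A]\!]\bigvee_{k\not\le m}\gamma^k.
\end{aligned}$$

The clauses for $\wedge$ and $\vee$ also apply to state formulas. Let $M^\flat$ be the two-valued model with the same game structure as $M$, in which $p^j$ holds at $q$ iff $j\le V(p,q)$.

**Theorem 4.2 (Reduction theorem).** For every finite lattice, type of strategy, model $M$, formula $\varphi$ of mv-ATL$^*_\to$, state $q$ and $j\in\mathcal J$,

$$j\le[\varphi]_q\iff M^\flat,q\models\varphi^j.$$

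The formulas $\varphi^j$ depend only on $\varphi$ and $L$. With equal subformulas shared, their total size is $O(|\varphi||\mathcal J||\mathcal M|)$.

*Proof.* We prove the equivalence for state and path formulas simultaneously, by induction. It is immediate for constants, propositions, $\wedge$ and $\mathsf X$. For implication it follows from (1) and $j\ne\bot$.

For $\vee$, $\mathsf U$, $\mathsf W$ and $\langle\!\langle A\rangle\!\rangle$, the semantics gives the value as $\bigsqcup X$, where each element of $X$ is a meet of values of immediate subformulas. An element $k$ lies below such a meet iff it lies below each of those values. By the induction hypothesis, the formula $\psi_k$ inside $\mathrm{Cl}_j$ therefore holds iff $k$ lies below some element of $X$. Lemma 4.1 gives the claim.

For $[\![A]\!]\gamma$, apply Lemma 4.1 to the outcomes of each strategy. The value is at least $j$ iff, for every $s_A$ and every $m$ with $j\not\le m$, some outcome of $s_A$ satisfies $\bigvee_{k\not\le m}\gamma^k$. Exchanging the two universal quantifiers gives the translation.

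Each subformula contributes $O(|\mathcal J|+|\mathcal M|)$ nodes of bounded arity, at most $|\mathcal M|$ disjunctions of arity at most $|\mathcal J|$, and at most $|\mathcal J|$ conjunctions of arity at most $|\mathcal M|$. An implication contributes size $O(|\mathcal J|)$. This proves the size bound. ∎

**Remark 4.3.** If $L$ is distributive, join-primeness lets us replace $\mathrm{Cl}_j(\psi_k)$ by $\psi_j$, and the last clause by $[\![A]\!]\gamma^j$. The size is then $O(|\varphi||\mathcal J|)$. There is no conflict with the impossibility results of [15, §§5.2–5.3]. Those concern reductions that relabel the model and keep the formula unchanged.

**Example 4.4 (Confirmed reports, ctd.).** Over $\mathbf M_3$, let a drone follow a path on which $pol$ takes the values $a_1,a_2,\bot,\bot,\dots$. The formula $a_3\wedge\mathsf F\,pol$ has value $a_3$. It is false at every threshold, so the threshold method would return $\bot$. Our translation of $\mathsf F\,pol$ at $a_3$ is equivalent to $\mathsf F\,pol^{a_3}\vee(\mathsf F\,pol^{a_1}\wedge\mathsf F\,pol^{a_2})$, which holds on this path.

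**Corollary 4.5.** Under Ir and ir strategies, model checking mv-ATL$^*_\to$ is PSPACE-complete, with an arbitrary finite lattice as part of the input.

*Proof.* Evaluate the state subformulas of the translation bottom-up. For each strategic subformula and state, guess a memoryless strategy and run LTL model checking. This needs space polynomial in the model and the number of distinct subformulas [19]. Hardness is inherited from LTL with the operators $\mathsf X,\mathsf F,\mathsf G$ [19]. ∎

## 5. Model checking mv-ATL$_\to$

The translation can lead outside ATL, so this fragment needs its own argument.

**Theorem 5.1.** Under IR strategies, model checking mv-ATL$_\to$ is P-complete, with an arbitrary finite lattice as part of the input.

*Proof.* Hardness holds for two truth values [2]. For membership, evaluate state subformulas bottom-up. By (2) and Section 3.3, it suffices to give a DPA of polynomial size with two priorities for the condition $[\gamma]_\lambda\in Z$. This is immediate for $\gamma=\mathsf X\varphi_1$.

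For $\varphi_1\mathsf U\varphi_2$ and $\varphi_1\mathsf W\varphi_2$, use states $(x,y)\in L^2$, starting in $(\top,\bot)$. On reading the values $(a,b)$ of $(\varphi_1,\varphi_2)$, move to

$$(x\sqcap a,\ y\sqcup(x\sqcap b)).$$

The first component never increases and the second never decreases, so the run stabilises. At the limit, the value of the formula is $y$ for $\mathsf U$, and $x\sqcup y$ for $\mathsf W$. Give priority 2 to transitions from states in which this value belongs to $Z$, and priority 1 to all others. ∎

The resulting strategies use memory. Over distributive lattices memory is unnecessary, so the Ir problem is also in P [15, §5.5]. Unless P = NP, no other lattice has this property.

**Proposition 5.2.** For every fixed finite non-distributive lattice, model checking $\langle\!\langle1\rangle\!\rangle\mathsf Fp$ under Ir strategies is NP-hard.

*Proof.* Choose $a,b,c$ with $(a\sqcap b)\sqcup(a\sqcap c)<a\sqcap(b\sqcup c)$. Given a directed graph and distinct vertices $s,u,t$, it is NP-complete to decide whether some simple path from $s$ to $t$ visits $u$ [12].

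Make $t$ absorbing, add loops at dead ends, and let agent 1 move along the graph. In a new initial state, agent 2 chooses between $s$ and a new absorbing state. Let $p$ have value $a$ in that absorbing state, $b$ in $u$, $c$ in $t$, and $\bot$ elsewhere.

A memoryless strategy whose path from $s$ visits both $u$ and $t$ guarantees $a\sqcap(b\sqcup c)$. Such a strategy exists iff the required simple path does. Every other memoryless strategy guarantees at most $a\sqcap b$ or at most $a\sqcap c$. So the value is $a\sqcap(b\sqcup c)$ if the path exists, and strictly smaller otherwise. ∎

## 6. Model checking mv-ATL$^*_\to$

We now construct, for each fixed path formula, a DPA that is only singly exponential in a polynomial of $|L|$. We first build a monoid, controlling both its size and its chains of idempotents.

### 6.1. From monoids to automata

A morphism $\eta$ from $\Sigma^*$ onto a finite monoid $S$ *recognises* $f:\Sigma^\omega\to L$ if

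$$f(u_0u_1\cdots)=f(u_0'u_1'\cdots)$$

whenever both words are infinite and $\eta(u_i)=\eta(u_i')$ for all $i$.

For idempotents $e,g$, write $g\preceq e$ if $eg=ge=g$. This is a partial order. Let $H(S)$ be the largest number of elements in a chain of this order. It is the *regular $\mathcal D$-length* of [14].

We use the stability of finite monoids [7]. If $SsS=StS$, then $t\in sS$ implies $tS=sS$, and $t\in Ss$ implies $St=Ss$.

**Lemma 6.1.** Let $\eta:\Sigma^*\to S$ recognise $f$, and put $H=H(S)$. For each $Z\subseteq L$, the language $f^{-1}(Z)$ is accepted by a DPA with at most $|S|^{2H}$ states and $2H+1$ priorities.

*Proof.* Define the *rank* $\rho(s)$ as the largest $k$ for which there are idempotents $e_1\succ\dots\succ e_k$ with $s\in Se_kS$. Then $1\le\rho(s)\le H$, and $s\in StS$ implies $\rho(s)\ge\rho(t)$.

*Claim.* If $e$ is idempotent, $e\in SsS$ and $\rho(s)=\rho(e)$, then $SsS=SeS$.

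Let $g$ be the last element of a chain witnessing $\rho(s)$. Then $e=agb$ for some $a,b$. The element $e'=gbeag$ is idempotent, and satisfies $e'\preceq g$ and $ae'b=e$. If $e'\ne g$, appending it to the chain gives $\rho(e)>\rho(s)$. Hence $g=e'\in SeS$, so $s\in SeS$. This proves the claim.

*The automaton.* For each pair $(b,s)\in S^2$, fix, if possible, a word $u$ and a nonempty word $v$ such that

$$\eta(u)=b,\qquad \eta(v)\text{ is idempotent},\qquad\eta(v)S=sS.\tag{3}$$

Both words can be chosen of length at most $|S|$. Call the pair *positive* if these words exist and $f(uv^\omega)\in Z$.

The automaton has $H$ independent levels. Level $i$ cuts the input into nonempty blocks, closing a block as soon as its image has rank at least $i$. It stores the image $b$ of the input preceding the current block and the image $s$ of that block. On closing a block, it emits $2i$ if $(b,s)$ is positive, and $2i+1$ otherwise. The priority of a transition is the largest number emitted, or 1 if there is none.

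*Correctness.* By Ramsey's theorem, an input $w$ factors as $u_0u_1u_2\cdots$, where all $u_i$ with $i\ge1$ are nonempty and have the same idempotent image $e$. Put $R=\rho(e)$.

Every factor that starts after $u_0$ has an image $s$ with $e\in SsS$. Its rank is therefore at most $R$, and equals $R$ if it contains a complete $u_i$. So the levels above $R$ close finitely many blocks, and level $R$ closes infinitely many. It remains to show that a block of level $R$ starting after $u_0$ gives a positive pair iff $f(w)\in Z$.

Let $y$ be such a block and $x$ the prefix preceding it. Put $b=\eta(x)$ and $s=\eta(y)$. By the claim, $SsS=SeS$. Extend $y$ to a factor $y'$ ending with a complete $u_i$, and put $t=\eta(y')$. Then

$$t\in sS,\qquad t=te,\qquad StS=SeS.$$

Stability gives $tS=sS$ and $e=ct$ for some $c$. The element $tc$ is idempotent and is the image of a nonempty word. Also $tcS=tS$, because $tct=t$. Hence words as in (3) exist.

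Let $u,v$ be the words fixed for $(b,s)$, and put $g=\eta(v)$. Since $gS=tS$, we have $gt=t$ and $g=t\bar t$ for some $\bar t$. As $t=te$, we may assume $\bar t=e\bar t$. Then

$$\bar tt=ct\bar tt=cgt=ct=e.$$

Choose $z$ with $\eta(z)=\bar t$. Both $w$ and $xy'(zy')^\omega$ have factorisations with images $b,t,e,e,\dots$. The latter word equals $x(y'z)^\omega$. Like $uv^\omega$, it has a factorisation with images $b,g,g,\dots$. Thus $f(w)=f(uv^\omega)$. ∎

### 6.2. Adding one until operator

Let $p,r:\Sigma\to L$, and let $\theta$ be $p\,\mathsf U\,r$ or $p\,\mathsf W\,r$. For $w\in\Sigma^\omega$, let $\hat w\in(\Sigma\times L)^\omega$ be obtained by attaching to each position the value of $\theta$ there.

**Lemma 6.2.** If $\eta:(\Sigma\times L)^*\to S$ recognises $f$, then $w\mapsto f(\hat w)$ is recognised by a morphism onto a monoid $S'$ with

$$|S'|\le|L|\,2^{|L|}\,|S|^{|L|^2},\qquad H(S')\le2|L|^2H(S).$$

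*Proof.* For a finite word $u=a_0\cdots a_{n-1}$ and a set $\Delta\subseteq L$, define

$$x_u=\mathop{\large\sqcap}_{i<n}p(a_i),\qquad Y_u=\bigcup_{i<n}{\downarrow}\Big(r(a_i)\sqcap\mathop{\large\sqcap}_{h<i}p(a_h)\Big),\qquad u\cdot\Delta=Y_u\cup(\Delta\cap{\downarrow}x_u).$$

Then

$$x_{uv}=x_u\sqcap x_v,\qquad Y_{uv}=Y_u\cup(Y_v\cap{\downarrow}x_u),\qquad (uv)\cdot\Delta=u\cdot(v\cdot\Delta).\tag{4}$$

For an infinite word $w$, let $\Delta(w)$ be the union of the sets $Y_u$ over its finite prefixes $u$. In the case of $\mathsf W$, add the elements lying below $x_u$ for every such prefix. The value of $\theta$ on $w$ is $\bigsqcup\Delta(w)$, and $\Delta(uw)=u\cdot\Delta(w)$.

Let $u^\Delta$ be the word over $\Sigma\times L$ obtained by attaching, to the first position of each nonempty suffix $z$ of $u$, the value

$$\bigsqcup(z\cdot\Delta)=\bigsqcup Y_z\ \sqcup\ \bigsqcup(\Delta\cap{\downarrow}x_z).\tag{5}$$

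By (4),

$$(uv)^\Delta=u^{v\cdot\Delta}\,v^\Delta.\tag{6}$$

Put $\eta'(u)=\big(x_u,\,Y_u,\,(\eta(u^\Delta))_{\Delta\subseteq L}\big)$. By (4) and (6), $\eta'(uv)$ is determined by $\eta'(u)$ and $\eta'(v)$. So the image $S'$ of $\eta'$ is a monoid, and $\eta'$ is a morphism.

*Recognition.* Let $w=u_0u_1\cdots$ and $\Delta_i=\Delta(u_iu_{i+1}\cdots)$. By (4), the sequence of pairs $(x_{u_i},Y_{u_i})$ determines every $\Delta_i$. Moreover, $\hat w=u_0^{\Delta_1}u_1^{\Delta_2}\cdots$. Hence the sequence $(\eta'(u_i))_i$ determines the $\eta$-images of these factors, and so determines $f(\hat w)$.

*Size.* As the starting position of a suffix $z$ of $u$ moves to the right, $x_z$ never decreases. So, for each $x\in L$, the positions with $x_z=x$ form a possibly empty interval.

For $\ell\in L$, let $s_{x,\ell}$ be the $\eta$-image of this interval when its positions are annotated with $\bigsqcup Y_z\sqcup\ell$. By (5),

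$$\eta(u^\Delta)=\prod_{x\in L}s_{x,\ \bigsqcup(\Delta\cap{\downarrow}x)},$$

where the product follows a fixed linear extension of $L$. Thus $x_u$, $Y_u$ and the $|L|^2$ elements $s_{x,\ell}$ determine $\eta'(u)$. This gives the bound on $|S'|$.

*Chains.* Consider a strictly descending chain of idempotents in $S'$. By (4), the first component never increases along it, and the second never shrinks. The chain therefore splits into at most $2|L|$ stretches on which both components are constant. We show that each stretch has at most $|L|H(S)$ elements.

Let $e_1\succ\dots\succ e_k$ be a stretch, with $e_i=\eta'(u_i)$ and common components $x,Y$. For $\Delta\subseteq L$, put

$$\Delta^*=Y\cup(\Delta\cap{\downarrow}x),\qquad g_i(\Delta)=\eta(u_i^{\Delta^*}).$$

For every $i$ we have $u_i\cdot\Delta=u_i\cdot\Delta^*=\Delta^*$. We make three observations.

(a) For $i\le h$, the equations $e_ie_h=e_he_i=e_h$ and (6) give
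$$g_i(\Delta)g_h(\Delta)=g_h(\Delta)g_i(\Delta)=g_h(\Delta).$$
So $(g_i(\Delta))_i$ is a weakly descending sequence of idempotents of $S$. It changes at most $H(S)-1$ times.

(b) If $z$ is a suffix of $u_i$, then $x\le x_z$, and hence
$$\Delta^*\cap{\downarrow}x_z=(Y\cap{\downarrow}x_z)\cup(\Delta\cap{\downarrow}x).$$
By (5), the sequence $(g_i(\Delta))_i$ depends on $\Delta$ only through the element $\bigsqcup(\Delta\cap{\downarrow}x)$. There are thus at most $|L|$ different sequences.

(c) From $e_i=e_ie_1$ and (6) we obtain $\eta(u_i^\Delta)=g_i(\Delta)\,\eta(u_1^\Delta)$. Since $e_i\ne e_{i+1}$, at least one of the sequences changes between $i$ and $i+1$.

Together these give $k-1\le|L|(H(S)-1)$, as required. ∎

### 6.3. The algorithm

**Theorem 6.3.** Under IR strategies, model checking a formula $\varphi$ of mv-ATL$^*_\to$ in a model $M$ over an arbitrary finite lattice $L$ takes time

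$$2^{|L|^{O(|\varphi|)}}\,|M|^{O(1)},$$

with absolute constants. In particular, the problem is in EXPTIME for each fixed formula.

*Proof.* Evaluate state subformulas bottom-up. Only a strategic operator applied to a path formula $\gamma$ needs attention.

The operator $\mathsf X$ is a shift, so it commutes with $\wedge,\vee,\mathsf U,\mathsf W$. Push it down until it occurs only in leaves $\mathsf X^i\psi$, where $\psi$ is an already evaluated state formula. Let $\Sigma$ be the set of assignments of values to these leaves, so that $|\Sigma|\le|L|^{|\gamma|}$.

List the $\mathsf U$- and $\mathsf W$-subformulas above the leaves as $\theta_1,\dots,\theta_d$, inner ones first. Put $\Sigma_t=\Sigma\times L^t$, where the additional components stand for $\theta_1,\dots,\theta_t$. The two arguments of $\theta_{t+1}$ are lattice terms in the components of $\Sigma_t$. They therefore define maps $p,r:\Sigma_t\to L$, and an annotation $w\mapsto\hat w$ from $\Sigma_t^\omega$ to $\Sigma_{t+1}^\omega$.

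Likewise, $\gamma$ is a lattice term in the components of $\Sigma_d$. Let $f_d$ evaluate this term on the first letter of a word, and put $f_t(w)=f_{t+1}(\hat w)$. Then $f_0$ gives the value of $\gamma$.

The function $f_d$ is recognised by a submonoid of $L\cup\{1\}$, where $1$ is a new identity and $st=s$ for $s\ne1$. Its chains of idempotents have at most two elements. Applying Lemma 6.2 $d$ times gives a monoid $S$ recognising $f_0$ with

$$H(S)\le2(2|L|^2)^d,\qquad\log_2|S|\le(2|L|^2)^d\log_2(|L|+1).$$

Lemma 6.1 now gives, for each $Z$, a DPA for $f_0^{-1}(Z)$ with $2^{|L|^{O(|\gamma|)}}$ states and $|L|^{O(|\gamma|)}$ priorities.

The construction takes time $2^{|L|^{O(|\gamma|)}}$. Each new monoid is obtained by closing the images of letters under multiplication, and each of its elements is a table with $2^{|L|}+2$ entries. Ranks and the words in (3) are computed from the multiplication table in time polynomial in $|S|$ and $|\Sigma|$. Positivity is decided by evaluating $\gamma$ on the word $uv^\omega$, which has at most $2|S|$ distinct suffixes.

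To run the DPA on a path of $M$, add a buffer with the values of the state subformulas at the last $|\gamma|$ states. This supplies the letters of $\Sigma$ with a fixed delay, and multiplies the number of states by at most $|L|^{O(|\gamma|^2)}$. By (2), it remains to solve $|L|$ product games. The bound from Section 3.3 gives the stated running time. ∎

### 6.4. Doing better: An impossibility result

For $k\ge1$, define the implication-free formula

$$\varphi_k=\langle\!\langle1\rangle\!\rangle\,\mathsf F\Big((\mathsf Gh_0\vee\mathsf Gh_1)\wedge\bigwedge_{i=1}^k\big(z\vee(p_i\wedge\mathsf Fr_i)\big)\Big),$$

where $h_0,h_1,z,p_i,r_i$ are propositions. Its length is $O(k)$.

**Theorem 6.4.** Under IR strategies, with the lattice as part of the input:

1. model checking $\varphi_1$ is EXPTIME-complete;
2. for $k\ge2$, no deterministic algorithm checks $\varphi_k$ in time $2^{O(|L|^{k-1})}|M|^{O(1)}$.

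Both statements hold already for flat lattices and turn-based models with two agents.

*Proof.* Fix an alternating Turing machine that works in polynomial space, and an input of length $n$. We use the following standard normal form.

- Configurations are cyclic words $c_1\cdots c_m$ over a fixed alphabet $\Gamma$, with $m$ linear in the space bound.
- Each configuration has two successors. For $b\in\{0,1\}$, the $b$-successor has the symbol $g_b(c_{i-1},c_i,c_{i+1})$ at place $i$.
- Existential and universal steps alternate, starting with an existential one. Halting configurations are their own successors.
- A configuration is accepting iff it contains a symbol from a fixed set $Acc\subseteq\Gamma$.

The input is accepted iff the existential player can force an accepting configuration.

*The game structure.* A play writes configurations as consecutive *rows*. A *datum* is a triple $(e,i,c)$, consisting of the parity of a row, a place and a symbol. The play starts with a fixed sequence of $m$ states carrying the data $(0,i,c_i)$ of the initial configuration, and then enters $sep(1)$. It continues as follows.

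- In the separator state $sep(e)$, agent 1 (if $e=1$) or agent 2 (if $e=0$) chooses $b$. The next state is $write(e,b,1)$.
- In $write(e,b,i)$, agent 1 chooses $\tau=(\tau_{-1},\tau_0,\tau_1)\in\Gamma^3$. This is a claim about places $i-1,i,i+1$ of the previous row. The next state is $claim(e,b,i,\tau)$, which carries the datum $(e,i,g_b(\tau))$.
- In $claim(e,b,i,\tau)$, agent 2 may challenge some $\delta\in\{-1,0,1\}$. The play then enters the absorbing state $chal(1-e,i+\delta,\tau_\delta)$.
- If agent 2 does not challenge and $g_b(\tau)\in Acc$, the play enters the absorbing state $acc$. Otherwise an unchallenged play continues in $write(e,b,i+1)$ if $i<m$, and in $sep(1-e)$ if $i=m$.

This structure has size $O(m)$.

*The valuation.* Put $N=\lceil(2m|\Gamma|)^{1/k}\rceil$, and let $L$ be the flat lattice with atoms $a_0,\dots,a_N$. Encode data injectively by $k$-tuples over $\{a_1,\dots,a_N\}$.

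- The proposition $z$ has value $a_0$ everywhere.
- The proposition $h_e$ has value $\bot$ in $sep(e)$ and $\top$ elsewhere.
- In an initial-row or claim state, $(p_1,\dots,p_k)$ encodes the datum it carries.
- In $chal(D)$, the tuple $(r_1,\dots,r_k)$ encodes $D$.
- In $acc$, all $p_i$ and $r_i$ have value $\top$.
- All remaining values are $\bot$.

*Values of paths.* Every conjunct $z\vee(p_i\wedge\mathsf Fr_i)$ has value $a_0$ or $\top$. So the argument of the outer $\mathsf F$ takes values in the chain $\bot<a_0<\top$. Call a path *good* if this argument has value $\top$ at some position. Since the values form a chain, $\varphi_k$ has value $\top$ iff agent 1 has a strategy all of whose outcomes are good.

A path that reaches $acc$ is good. A path that reaches no absorbing state is not good, because $\mathsf Fr_i$ has value $\bot$ throughout.

Suppose that a path enters $chal(D)$ during row $t$. Then $(\mathsf Fr_1,\dots,\mathsf Fr_k)$ encodes $D$ at every position. Hence the conjunction over $i$ has value $\top$ exactly at the initial-row and claim states carrying $D$.

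The two kinds of separator alternate. So at a position carrying a datum, $\mathsf Gh_0\vee\mathsf Gh_1$ has value $\top$ iff at most one separator follows. This means that the position lies in row $t-1$ or row $t$. The parity in $D$ excludes row $t$. Thus the path is good iff row $t-1$ carries $D$, that is, iff the challenged claim was true.

*Correctness.* If the machine accepts, agent 1 follows an accepting strategy and makes only true claims. Each outcome either reaches $acc$ or ends with a challenge to a true claim, so it is good.

If the machine does not accept, agent 2 follows a strategy that avoids accepting configurations, and challenges the first false claim. Until such a claim is made, the rows follow a genuine computation, so $acc$ is not reached. Against every strategy of agent 1, this produces a path that is not good.

Consequently, $\varphi_k$ has value $\top$ in the initial state iff the input is accepted.

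*The bounds.* Chandra, Kozen and Stockmeyer [6] proved that $\mathrm{ASPACE}(s)=\bigcup_{c}\mathrm{DTIME}(2^{cs})$ for $s\ge\log n$. Taking $k=1$ and a machine for an EXPTIME-complete language gives hardness in item 1. Membership follows from Theorem 6.3.

For item 2, the time hierarchy theorem [13] provides a language in $\mathrm{DTIME}(2^{n^k})$ that is not decidable in time $2^{O(n^{k-1})}$. It has an alternating machine with $m=O(n^k)$. Our construction then runs in polynomial time and gives $|L|=N+3=O(n)$. An algorithm as in item 2 would decide the language in time $2^{O(n^{k-1})}$, a contradiction. ∎

So the exponent $O(|\varphi|)$ in Theorem 6.3 cannot be replaced by $o(|\varphi|)$. Moreover, each fixed ATL$^*$ formula can be checked in polynomial time, and P differs from EXPTIME. Hence the linear overhead of [15] does not extend to arbitrary lattices, and neither does any polynomial overhead.

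## 7. Distributive lattices: Fewer games

We return to the setting of [15]. For a strategic operator applied to $\gamma$, the usual two-valued algorithm treats the maximal state subformulas of $\gamma$ as atoms. It builds a DPA $\mathcal D$ for the resulting LTL formula, and solves the product game of $M$ and $\mathcal D$. The reduction of [15] leads to $|\mathcal J|$ such games, which is $|L|-1$ when $L$ is a chain.

**Theorem 7.1.** Let $L$ be a finite distributive lattice, and assume IR strategies. After preprocessing polynomial in $|L|$, a formula of mv-ATL$^*_\to$ can be evaluated at all states by solving at most $\lceil\log_2|L|\rceil^2$ parity games per strategic operator. Apart from two absorbing positions, each game is no larger than the two-valued product game for that operator.

*Proof.* We proceed bottom-up, evaluating $\wedge,\vee,\to$ on state formulas by table look-up. Consider a strategic operator applied to $\gamma$, and assume that all states of $\mathcal D$ are reachable.

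For $j\in\mathcal J$, let $G_j$ be the product game in which the label of $q$ is the set of maximal state subformulas $\psi$ with $j\le[\psi]_q$. The *verifier* wins if the run of $\mathcal D$ is accepting. The verifier is $A$ for $\langle\!\langle A\rangle\!\rangle$, and the opposing side for $[\![A]\!]$. By Remark 4.3 and determinacy, the value at $q$ is at least $j$ iff the verifier wins $G_j$ from $(q,d_0)$.

As a formula over its maximal state subformulas, $\gamma$ has no negation. So the language accepted from any reachable state of $\mathcal D$ is closed under enlarging letters. If the verifier wins $G_j$ from a position $v$ and $j'\le j$, she therefore wins $G_{j'}$ from $v$ by playing the same actions.

By join-primeness, the subsets of an antichain in $\mathcal J$ have distinct joins. Antichains thus have at most $\log_2|L|$ elements. By Dilworth's theorem [8], $\mathcal J$ can be partitioned into that many chains, and such a partition can be found in polynomial time by bipartite matching.

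Fix one chain $j_1<\dots<j_n$. Each position $v$ has a number $\kappa(v)\in\{0,\dots,n\}$ such that the verifier wins $G_{j_i}$ from $v$ iff $i\le\kappa(v)$. We find all these numbers by one binary search.

Each position keeps an interval $I(v)$ containing $\kappa(v)$, initially $\{0,\dots,n\}$. In each round, all intervals with more than one element are halved by the same rule. Any two intervals therefore remain equal or disjoint. Let $i(v)$ be the least element of the upper half of $I(v)$.

In a round, we form one game on the positions with $|I(v)|>1$. Position $v$ has the moves and priorities that it has in $G_{j_{i(v)}}$. A move to a position $v'$ with $I(v')\ne I(v)$ is redirected to an absorbing position. That position is winning for the verifier if $I(v')$ lies above $I(v)$, and losing otherwise.

The positions sharing the interval $I(v)$ now form a copy of $G_{j_{i(v)}}$ in which every other position is replaced by an absorbing position with the same winner. This replacement changes no winner, because a winning strategy in a parity game keeps the play in its owner's winning region. Solving the one game thus tells us, for every $v$, whether $\kappa(v)\ge i(v)$.

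Each chain needs at most $\lceil\log_2(n+1)\rceil\le\lceil\log_2|L|\rceil$ rounds. The value at $q$ is the join, over all chains, of $j_{\kappa(q,d_0)}$, where $j_0=\bot$. ∎

**Corollary 7.2.** Over finite distributive lattices and under IR strategies, mv-ATL$_\to$ can be checked in time $O(|M||\varphi|\log^2|L|)$, after preprocessing polynomial in $|L|$ and with table look-ups at unit cost.

*Proof.* For this fragment, $\mathcal D$ has constant size, and the games above are reachability or safety games. Each can be built and solved in time $O(|M|)$. ∎

## 8. Conclusions

Distributivity is not needed to reduce mv-ATL$^*_\to$ to ATL$^*$, and implication does not force the reduction to depend on the model. Distributivity does affect the cost. Under perfect information and perfect recall, the number of games per operator is polylogarithmic in the size of a distributive lattice. Over arbitrary finite lattices, the dependence on $|L|$ is polynomial for mv-ATL$_\to$, and is $2^{|L|^{\Theta(|\varphi|)}}$ in the worst case for the full logic.

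We have not classified the intermediate classes of lattices. It would be useful to know exactly which classes admit polynomial-time verification of every fixed formula.
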